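# A short proof of the accuracy and complexity bounds for a randomized line search method with bounded noise

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of Kimiaei's accuracy and complexity theorem for the basic version of the derivative-free solver `VRDFON`. The objective has an $L$-Lipschitz gradient and a compact level set, the noise is at most $\omega$, and the step size thresholds are of order $\sqrt{\omega/L}$. Then the method stops after $\mathcal O(L/\omega)$ evaluations. With probability at least $1-\eta$, it evaluates a point with gradient norm at most $C\sqrt{nL\omega}$, with corresponding error bounds for convex and strongly convex objectives. As in the original proof, the cap $E$ on the number of extrapolation steps is assumed large enough, and it enters $C$. Its contribution drops from $\gamma_e^{E-1}$ to $\gamma_e^{2(E-1)/m}$, where $\gamma_e$ is the extrapolation factor and $m\ge2$ is the number of directions per iteration. An example shows that, for fixed $m$, no constant independent of both $E$ and $\omega$ is possible.

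**Keywords** Noisy derivative-free optimization · randomized line search · complexity bound · sufficient decrease

**AMS Subject Classification:** 90C15; 90C30; 90C56.

## 1 Introduction

We study the derivative-free optimization (DFO) problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$
where $f$ is smooth, its gradient $g$ is unavailable, and an oracle returns values $\tilde f(x)$ with error at most $\omega>0$. The method `VRDFON` of Kimiaei [7] treats (1) by line searches with extrapolation along random directions.

The main theorem of [7] is its Theorem 4, together with the evaluation count in its Corollary 1. Put $\varepsilon_\omega:=\sqrt{nL\omega}$, where $L$ is a Lipschitz constant of $g$. Under Assumption 1 below, and with the tuning parameters regarded as constants, `VRDFON` stops after $\mathcal O(nL^2\varepsilon_\omega^{-2})$ evaluations. With probability at least $1-\eta$, one evaluated point has gradient norm $\mathcal O(\varepsilon_\omega)$. Error bounds for convex and strongly convex $f$ follow.

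The proof in [7] estimates a directional derivative after every line search, successful or not. It carries this estimate through four nested routines and then applies an angle condition from Kimiaei & Neumaier [8]. Our proof needs derivative information only at **unsuccessful** iterations, in which the best point does not move. It has three steps:

• Sufficient decrease bounds the number of iterations and forces one of them to be unsuccessful.

• In an unsuccessful iteration, every sampled direction has a small inner product with one and the same gradient.

• If this gradient is large, that event is so unlikely that a union bound over all iterations suffices.

The analysis of successful extrapolations and the four levels of gradient bounds disappear. The angle estimate is proved here from the Brunn–Minkowski inequality, the only result we quote.

The constant in the gradient bound of [7] contains the factor $\gamma_e^{E-1}$; see [7, (49), (60)]. We prove the theorem with the factor $\gamma_e^{2(E-1)/m}$, which is never larger, and we also obtain a finite bound for $E=\infty$. If the original factor is accepted, the gradient bound even has a one-line proof, which we give as well. The theorem cannot be read as providing a constant independent of both $E$ and $\omega$: for fixed $m$, we show that this reading is false.

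The ingredients have earlier sources:

• The estimate at an unsuccessful step is standard in direct search; see Dzahini et al. [2, Lemma 2.1] and, for bounded noise, Lucidi & Sciandrone [11]. It is also the first case of [7, Proposition 5].

• Counting by sufficient decrease follows Vicente [12] and Konečný & Richtárik [10]. Random directions were analyzed in this framework by Gratton et al. [4].

• Kimiaei & Yousefi [9] divide a confidence budget among the iterations of a related noisy method. Their analysis retains the case of successful extrapolations.

• Our angle estimate is a version of Hensley's bound for sections of convex bodies [5]. Ball [1] found the sharp constant for the cube.

• Huang & Zhang [6] use convexity to force unsuccessful steps in their non-convergence theory for probabilistic direct search. Our example uses the same device.

Section 2 fixes the assumptions on $f$, and Section 3 recalls the algorithm. Section 4 contains the whole proof. Section 5, on which the proof does not depend, examines the constant, and Section 6 concludes.

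## 2 Preliminaries

Norms are Euclidean, and $x^0$ is the initial point. As in [7], we assume:

**(A1)** $f$ is continuously differentiable, and $g$ is Lipschitz continuous with constant $L>0$.

**(A2)** The set $\{x\mid f(x)\le f(x^0)\}$ is compact.

**(A3)** Every value returned by the oracle satisfies $|\tilde f(x)-f(x)|\le\omega$.

The noise may be deterministic or random. By (A2), $f$ has a global minimizer $\widehat x$. We put
$$\widehat f:=f(\widehat x),\qquad D:=f(x^0)-\widehat f+2\omega,\qquad r_0:=\max\{\|x-\widehat x\|\mid f(x)\le f(x^0)\}.$$
From (A1),
$$f(x+s)\le f(x)+g(x)^Ts+\tfrac L2\|s\|^2,\tag{2}$$
and the choice $s=-g(x)/L$ gives
$$\|g(x)\|^2\le2L\big(f(x)-\widehat f\big).\tag{3}$$
The **convex** and **strongly convex** cases are those in which
$$f(y)\ge f(x)+g(x)^T(y-x)+\tfrac\sigma2\|y-x\|^2\quad\text{for all }x,y\tag{4}$$
holds with $\sigma=0$ and $\sigma>0$, respectively.

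## 3 The `VRDFON` algorithm

This section restates Algorithms 1–4 of [7], the version analyzed there. The heuristics of the implemented solver are not considered.

The tuning parameters are $Q,\gamma_e>1$, $\gamma,\gamma_{\rm rd}\in(0,1)$, $\eta\in(0,\frac12)$, $\delta_{\min}\in(0,1]$, $\delta_{\max}>\delta_{\min}$, an integer $T_0\ge1$, and $E\in\{1,2,\dots,\infty\}$. Put
$$R:=\lceil T_0^{-1}\log_2\eta^{-1}\rceil,\qquad m:=T_0R,\qquad\text{so that}\quad 2^{-m}\le\eta,\quad m\ge2.$$
A **scaled random direction** is $p=\gamma_{\rm rd}u/\|u\|$, where $u$ is uniform on $[-\frac12,\frac12]^n$ and independent of the past. The method keeps a best point $x$ and its stored oracle value $\tilde f_{\rm best}$, initially $x^0$ and $\tilde f(x^0)$.

• **`EP`$(\alpha,p)$, extrapolation.** For $j=0,1,\dots$, evaluate $\tilde f$ at $x+\gamma_e^j\alpha p$. This trial **passes** if $j<E$ and
$$\tilde f_{\rm best}-\tilde f(x+\gamma_e^j\alpha p)>\gamma(\gamma_e^j\alpha)^2.$$
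Stop at the first trial that does not pass. If some trial passed, the call is **successful**, and the last passing point and its value replace $x$ and $\tilde f_{\rm best}$.

• **`MLS`$(\delta)$, multi-line search.** Set $\alpha:=\delta$ and repeat the following $R$ times. Draw a scaled random direction $p$ and call `EP`$(\alpha,p)$. If this is unsuccessful, call `EP`$(\alpha,-p)$. If both are unsuccessful, the next repetition uses $\alpha/\gamma_e$ in place of $\alpha$.

• **`DS`$(\delta)$, decrease search.** Call `MLS`$(\delta)$ a total of $T_0$ times.

• **`VRDFON`.** Start with $\delta:=\delta_{\max}$. An **iteration** is one call to `DS`$(\delta)$, and it is **successful** if it contains a successful call to `EP`. After each iteration, stop if $\delta\le\delta_{\min}$. Otherwise, if the iteration was unsuccessful, divide $\delta$ by $Q$.

Thus each iteration draws exactly $m$ directions. Since $\delta$ is divided only while it exceeds $\delta_{\min}$, every call to `EP` satisfies
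$$a\le\alpha\le\delta_{\max},\qquad a:=\gamma_e^{1-R}\delta_{\min}/Q.\tag{5}$$

## 4 Accuracy and complexity analysis

We first derive explicit bounds from (A1)–(A3) alone, in terms of
$$J:=\Big\lceil\log_Q\frac{\delta_{\max}}{\delta_{\min}}\Big\rceil,\qquad N:=\frac D{\gamma a^2},\qquad K:=N+J+1,\qquad b:=\Big(\gamma+\frac L2\Big)\delta_{\max}+\frac{2\omega}a.$$
The parameter conditions of [7] are needed only in the last step.

**Assumption 1** *(A1)–(A3) hold. With constants $\gamma_\delta>1$ and $\overline\tau>\underline\tau>0$,*
$$\delta_{\max}<\gamma_\delta\delta_{\min},\qquad\underline\tau\sqrt{\omega/L}\le\delta_{\min}\le\overline\tau\sqrt{\omega/L},\tag{6}$$
$$D\le\gamma\,\gamma_e^{2(E-1)}\delta_{\min}^2.\tag{7}$$

Condition (7) is the lower bound on $E$ in [7, (12)], written without logarithms. The further threshold condition [7, (14)] is not needed.

Constants hidden in $\mathcal O$ depend only on $Q,\gamma,\gamma_e,\gamma_{\rm rd},R,\gamma_\delta,\underline\tau,\overline\tau$ and an upper bound for $\gamma/L$. In evaluation counts they also depend on $T_0$ and an upper bound for $D$. All of these are treated as constants in [7]. So is $E$, but we display its contribution.

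### 4.1 Complexity bound

This subsection counts iterations and evaluations. The count holds for every realization of the directions and the noise.

**Proposition 1** *Under (A1)–(A3), `VRDFON` stops after at most $K$ iterations, at least one of which is unsuccessful. It uses at most $1+2mK+N/\kappa$ evaluations, where $\kappa:=\min(1,\gamma_e^2-1)$.*

*Proof* All oracle values are at least $\widehat f-\omega$, and $\tilde f(x^0)\le f(x^0)+\omega$. Hence each call to `EP` is finite, and the total decrease of $\tilde f_{\rm best}$ is at most $D$. By (5) and Bernoulli's inequality, a call with $\ell\ge1$ passing trials lowers $\tilde f_{\rm best}$ by more than
$$\gamma a^2\gamma_e^{2(\ell-1)}\ge\gamma a^2\max(1,\kappa\ell).$$
So the whole run has at most $N$ successful calls and at most $N/\kappa$ passing trials.

Exactly $J\ge1$ unsuccessful iterations are needed to reach $\delta\le\delta_{\min}$, and the next iteration is the last. This proves the first claim. An iteration makes at most $2m$ calls to `EP`, each with exactly one trial that does not pass. Adding the passing trials and the evaluation at $x^0$ proves the second claim. □

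### 4.2 Bounds on $g^Tp$

We show that an unsuccessful direction has a small inner product with the gradient, and that a random direction rarely does.

**Proposition 2** *Under (A1)–(A3), if the calls `EP`$(\alpha,p)$ and `EP`$(\alpha,-p)$ at $x$ are both unsuccessful, then $|g(x)^Tp|\le b$.*

*Proof* Neither of the two first trials passes. By (A3), (2) and $\|p\|\le1$, for both signs,
$$-\gamma\alpha^2\le\tilde f(x\pm\alpha p)-\tilde f_{\rm best}\le\pm\alpha g(x)^Tp+\tfrac L2\alpha^2+2\omega.$$
Divide by $\alpha$ and use (5). □

The next proof uses the Brunn–Minkowski inequality [3]: for compact convex sets $A,B\subset\mathbb R^n$ and $0<\lambda\le1$,
$$\operatorname{vol}\big((1-\lambda)A+\lambda B\big)\ge(\operatorname{vol}A)^{1-\lambda}(\operatorname{vol}B)^\lambda.$$

**Proposition 3** *For a fixed vector $v\ne0$, a number $t>0$ and a scaled random direction $p$,*
$$\Pr\big(|v^Tp|\le t\big)\le\frac{3\sqrt n\,t}{\gamma_{\rm rd}\|v\|}.$$

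*Proof* We may take $\|v\|=1$. Put $S:=v^Tu$ and $s:=t\sqrt n/(2\gamma_{\rm rd})$. Since $\|u\|\le\sqrt n/2$, it suffices to show that $q:=\Pr(|S|\le s)\le6s$.

For $y\ge0$, let $A_y$ be the part of the cube where $v^Tu\ge y$, and put $h(y):=\Pr(|S|\ge y)=2\operatorname{vol}A_y$. For $y\ge s$ and $\lambda=s/y$, we have $(1-\lambda)A_0+\lambda A_y\subseteq A_s$. As $h(0)=1$, the Brunn–Minkowski inequality gives $h(y)^\lambda\le h(s)=1-q\le e^{-q}$. Thus $h(y)\le e^{-qy/s}$ for $y\ge s$, and
$$\frac1{12}=\mathbf E(S^2)=\int_0^\infty2y\,h(y)\,dy\le s^2+\frac{2s^2}{q^2}\le\frac{3s^2}{q^2}.$$
Hence $q\le6s$. □

### 4.3 A probabilistic bound on $\|g\|$

We now combine the three propositions.

**Theorem 1** *Assume (A1)–(A3), let $1\le E\le\infty$, and put*
$$G:=6\gamma_{\rm rd}^{-1}\sqrt n\,b\,K^{1/m}.$$
*With probability at least $1-\eta$, `VRDFON` evaluates a point $\tilde x$ such that:*

*(i) $\|g(\tilde x)\|\le G$;*

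*(ii) $f(\tilde x)-\widehat f\le2r_0G$ in the convex case;*

*(iii) $f(\tilde x)-\widehat f\le G^2/(2\sigma)$ and $\|\tilde x-\widehat x\|\le G/\sigma$ in the strongly convex case.*

*Proof* (i) If $f(x^0)-\widehat f\le2\omega$, take $\tilde x:=x^0$. Then (3) and the arithmetic-geometric mean inequality give $\|g(x^0)\|\le2\sqrt{L\omega}\le b\le G$. Otherwise, let $\tilde x$ be the best point during the first unsuccessful iteration, which exists by Proposition 1.

Fix $k$ and condition on the history before iteration $k$. Suppose that this iteration takes place and starts at a point $x$ with $\|g(x)\|>G$. If it is unsuccessful, the best point remains $x$ throughout. By Proposition 2, all $m$ of its directions then satisfy $|g(x)^Tp|\le b$. These directions are independent, so by Proposition 3 this has conditional probability at most
$$\Big(\frac{3\sqrt n\,b}{\gamma_{\rm rd}G}\Big)^m=\frac{2^{-m}}K\le\frac\eta K.$$
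Sum over $k\le K$. With probability at least $1-\eta$, every unsuccessful iteration takes place at a point with gradient norm at most $G$. This proves (i).

(ii), (iii) Suppose that (i) holds, and put $d:=\|\tilde x-\widehat x\|$. Applying (4) at $\widehat x$ and at $\tilde x$ gives
$$\tfrac\sigma2d^2\le f(\tilde x)-\widehat f\le Gd-\tfrac\sigma2d^2.\tag{8}$$
For $\sigma>0$, this yields $d\le G/\sigma$, and the right side is at most $G^2/(2\sigma)$. This proves (iii).

For (ii), it remains to show that $d\le2r_0$, which is clear if $\tilde x=x^0$. Otherwise $\widehat f+2\omega<f(x^0)$. Also $f(\tilde x)\le f(x^0)+2\omega$, because $\tilde f_{\rm best}$ never increases. By convexity, $f$ is at most $f(x^0)$ at the midpoint of $\tilde x$ and $\widehat x$. Hence $d/2\le r_0$. □

Inserting Assumption 1 gives Corollary 1 and Theorem 4 of [7].

**Theorem 2** *Under Assumption 1, `VRDFON` stops after $\mathcal O(L/\omega)=\mathcal O(nL^2\varepsilon_\omega^{-2})$ evaluations. With probability at least $1-\eta$, it evaluates a point $\tilde x$ such that:*

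*(i) $\|g(\tilde x)\|\le C\varepsilon_\omega$ in the nonconvex, convex and strongly convex cases;*

*(ii) $f(\tilde x)-\widehat f\le2Cr_0\varepsilon_\omega$ in the convex case;*

*(iii) $f(\tilde x)-\widehat f\le\frac12C^2\sigma^{-1}\varepsilon_\omega^2$ and $\|\tilde x-\widehat x\|^2\le C^2\sigma^{-2}\varepsilon_\omega^2$ in the strongly convex case.*

*Here $C=\mathcal O(K^{1/m})$. For finite $E$,*
$$C=\mathcal O\big(\gamma_e^{2(E-1)/m}\big)=\mathcal O\big(\gamma_e^{E-1}\big),$$
*so $C$ is bounded in terms of the quantities treated as constants in [7].*

*Proof* By (5) and (6),
$$J=\mathcal O(1),\qquad b=\mathcal O(\sqrt{L\omega}),\qquad N=\mathcal O\big(D\delta_{\min}^{-2}\big),\qquad1\le\delta_{\min}^{-2}=\mathcal O(L/\omega).$$
The evaluation count follows from Proposition 1. Theorem 1 gives (i)–(iii) with $C:=G/\varepsilon_\omega=\mathcal O(K^{1/m})$. Finally, (7) gives $K=\mathcal O(\gamma_e^{2(E-1)})$, and $m\ge2$. □

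## 5 The constant in the accuracy bound

This section explains why we have displayed the dependence on $E$, and what happens if one tries to remove it.

### 5.1 The original constant and a uniform one

With the factor $\gamma_e^{E-1}$ of [7], the gradient bound follows in one line. By (3), (7) and (6),
$$\|g(x^0)\|\le\sqrt{2LD}\le\sqrt{2\gamma L}\,\gamma_e^{E-1}\delta_{\min}\le\overline\tau\sqrt{2\gamma/L}\;\gamma_e^{E-1}\varepsilon_\omega.$$
Parts (ii) and (iii) then follow from (8) at $\tilde x=x^0$, with this bound in place of $G$. This is a complete proof of the accuracy statement with that constant, but it says nothing about the progress of the method. Theorem 2 improves on it in its dependence on $E$ whenever $m\ge3$.

If $m\ge\log_2K$, then $K^{1/m}\le2$, and $C=\mathcal O(1)$ independently of $E$ and $\omega$. To arrange this, compute $K$ for $R=1$ and take $T_0:=\lceil\log_2(K/\eta)\rceil$, which indeed gives $R=1$. The evaluation count then carries this logarithmic factor.

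### 5.2 No uniform constant for a fixed number of directions

The following example shows that some such increase of $m$ is necessary, even for a convex objective with exact function values.

Let $n\ge2$, fix $Q,\gamma,\gamma_e,\gamma_{\rm rd},\eta,T_0$, and put $c:=\gamma_e/\gamma$. Take
$$\tilde f(x)=f(x)=\int_0^{\|x\|}\min(t,1)^2\,dt,\qquad\|x^0\|=\frac1{2c},\qquad\delta_{\min}=\sqrt{\omega/2},\qquad\delta_{\max}=Q\delta_{\min}.$$
Then $f$ is convex, $L=2$, and $\|g(x)\|=\min(\|x\|,1)^2$. For $0<\omega\le2$, Assumption 1 holds with fixed $\gamma_\delta,\underline\tau,\overline\tau$, provided that $E$ satisfies (7). For instance, $E=\infty$ is allowed.

**Proposition 4** *In this example, for every $M>0$, the probability that some evaluated point has gradient norm at most $M\sqrt\omega$ tends to zero as $\omega\to0$, uniformly in $E$.*

*Proof* We may take $M\ge Q$. Define $\rho>0$ by $\rho^2=M\sqrt\omega$, so that $\delta_{\max}\le\rho^2$, and let $\omega$ be so small that $2\rho<\|x^0\|$. The event in question is that a point of norm at most $\rho$ is evaluated. All best points satisfy $\|x\|\le\|x^0\|$. By convexity, a trial $x\pm\beta p$ with $\beta>0$ can pass only if
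$$\gamma\beta<|g(x)^Tp|\le\|x\|^2.\tag{9}$$
Let $Z$ be the number of iterations that start at a point of norm at most $2\rho$.

We first bound $\mathbf E(Z)$. Suppose that such an iteration starts at $x$, and let $v$ be a unit vector parallel to $g(x)$. By (5) and (9), the iteration is unsuccessful if all its directions satisfy $|v^Tp|\le\gamma a/(4\rho^2)$. This threshold does not depend on $\omega$. When $u$ is conditioned to lie in the ball inscribed in the cube, $p$ is uniform on a sphere. Since $n\ge2$, the iteration is therefore unsuccessful with conditional probability at least some $\pi_0>0$ independent of $\omega$, $x$ and $E$. There are at most $J+1=2$ unsuccessful iterations, so $\mathbf E(Z)\le2/\pi_0$.

Next, let $x$ be a best point with $\|x\|>\rho$. A trial step size from $x$ is either at most $\delta_{\max}$ or is $\gamma_e$ times a passing one. By (9), it is at most $c\|x\|^2$. As $c\|x\|\le\frac12$, each trial point $z$ satisfies
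$$\frac1{\|z\|}\le\frac1{\|x\|(1-c\|x\|)}\le\frac1{\|x\|}+2c.$$
Each direction moves the best point at most once. Hence, up to and including the first evaluation at norm at most $\rho$, the reciprocal norm grows by at most $2cm$ per iteration. Suppose that such an evaluation occurs. Counting from the last iteration that started at norm greater than $2\rho$, we get
$$\frac1\rho\le\frac1{2\rho}+2cm(Z+1).$$
By Markov's inequality, this has probability at most $4cm\rho\,(1+2/\pi_0)$, which tends to zero. □

## 6 Conclusion

Under Assumption 1, the accuracy and complexity theorem for the basic `VRDFON` method follows from a count of decreases, one Taylor estimate at unsuccessful steps, and a union bound. The resulting constant depends on the extrapolation cap no more strongly than the original one. It is independent of the cap and the noise level if the number of directions is logarithmic in the iteration bound $K$. For a fixed number of directions and $n\ge2$, no such uniform constant exists.
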